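\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\title{Finding singular solutions with the Borsuk--Ulam theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Musin constructed a family of linear models, indexed by antipodal pairs,
such that straight-line continuation leads to any given regular zero of a
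smooth odd map $f:S^n\to\R^n$ from an open set of pairs. We remove the
regularity assumption for continuous subanalytic maps with $n\ge2$.
A subanalytic set of zeros is reached from an open set of linear models
if and only if the limit set of the graph of $f/|f|$ over it has dimension
$n-1$. The zeros may be singular or nonisolated, and $f$ need not be
differentiable at them. An explicit rank-one correction of Musin's family
reaches, from an open set of pairs, every zero that a Gaussian linear model
reaches with positive probability, and every component of nonzero index.
For $C^2$ maps that are subanalytic or have regular zeros, we also bound
from below the proportion of starts leading into a ball of nonzero degree,
in a family with a sufficiently small auxiliary parameter. The bound uses
only first-order data on a surrounding annulus. For degree $\pm1$, no
assignment of linear models to uniform starts improves it by more than a
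factor depending on $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A continuous odd map $f:S^n\to\R^n$ has a zero by the Borsuk--Ulam theorem.
To compute one, take an $n\times(n+1)$ matrix $A$ of rank $n$, called a
\emph{linear model}. It vanishes at a single pair $\pm p$ of the sphere,
and one follows the zeros of
\begin{equation}\label{eq:homotopy}
 F_A(x,t)=(1-t)Ax+tf(x),\qquad 0\le t\le1,
\end{equation}
from $(p,0)$. Different models may lead to different solutions. We ask
which solutions can be obtained in this way, and from how many starts.

Musin~\cite[Theorem~4.2]{Musin} answered the first question for regular
zeros. Let $P_p$ be the orthogonal projection onto $p^\perp$. He proved that
if $f$ is smooth, $f(q)=0$ and $Df_q$ is invertible, then the model
$Df_pP_p$ leads to $q$ for all $p$ near $q$, along a graph over $t$.
The proof is a contraction argument based on $Df_q^{-1}$. It does not apply
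to multiple zeros, to curves of zeros, or to zeros at which $f$ has a
corner. The last two occur in the equilibrium problems that
motivate~\cite{Musin}. As is noted there, a finite search also calls for
quantitative information about the successful starts.

\paragraph{Which solutions can be reached.}
Let $n\ge2$ and let $f$ be continuous and subanalytic. This includes all
real-analytic maps and all continuous semialgebraic maps. For a subanalytic
set $S$ of zeros, let $N(S)$ consist of the limits of $(x,f(x)/|f(x)|)$ as
$x$ tends to a point of $S$. Its dimension is at most $n-1$.
Theorem~\ref{thm:criterion} gives a dichotomy. If the dimension equals
$n-1$, an open set of linear models reaches $S$. Otherwise only a null set
does. For a single zero, the condition says that the limit directions of
$f$ at that zero contain an open subset of $S^{n-1}$.

Necessity is a dimension count. For sufficiency, it is not enough to find
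a branch of zeros that ends in $S$, since that branch may return to $t=1$
without meeting the start. The main work is to connect it to $(p,0)$.

\paragraph{A corrected family of models.}
Antipodal pairs still suffice as parameters. With the Newton vector
$\nu_p=Df_p^{-1}f(p)$, put
\begin{equation}\label{eq:family}
 g_p(x)=\ip{\nu_p}{x}\,f(p)+e^{-1/|f(p)|}\,Df_p(P_px).
\end{equation}
This model uses only the value and derivative of $f$ at the start.
By Theorem~\ref{thm:pairs}, it retains Musin's conclusion at regular zeros.
For subanalytic $f$, it also reaches every zero satisfying the criterion,
from an open set of pairs and along a graph over $t$. The same holds for
every component of nonzero index. Without the correction this statement
is false, at least for nonsmooth maps (Example~\ref{ex:uncorrected}).
If $f$ is subanalytic and $C^1$, a least-squares change of target on the same
sphere makes every isolated zero reachable (Corollary~\ref{cor:squares}).

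\paragraph{How many starts are needed.}
Suppose $f$ is $C^2$ and is subanalytic or has regular zeros. Let it have
degree $d\ne0$ on a ball of radius $r<\pi/2$, and suppose that $f\ne0$ and
$|f|\ge\omega\|Df\|$ at distances between $r/2$ and $r$ from the center.
Theorem~\ref{thm:coverage} concerns a variant of~\eqref{eq:family} with a
random tangent direction and a sufficiently small second coefficient.
A uniform start then leads to a zero in the ball with probability at least
\[
 \frac{|d|\,r}{4\pi}\Bigl(\frac\omega2\Bigr)^{n-1}.
\]
No inverse Jacobian or second derivative occurs in this bound.
By Theorem~\ref{thm:sharp}, the order $r\omega^{n-1}$ is optimal even if the
model at each start is chosen with full knowledge of $f$. These results
count starts. They do not bound the number of steps in one run.

\paragraph{Relation to earlier work.}
Our arcs run close to curves on which $f/|f|$ is constant. These are the
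trajectories of the global Newton method of Branin~\cite{Branin} and
Smale~\cite{Smale}, whose relation to homotopy methods is
classical~\cite{GarciaGould}. Their geometry for generic bivariate
polynomial systems is studied in~\cite{Buettner}. The probability-one
theory~\cite{Chow} and its smoothed analysis~\cite{Attias} concern paths to
some solution rather than to a prescribed one. For Newton's iteration, open
domains of convergence at a singular zero are known under nondegeneracy
conditions on higher derivatives~\cite{Griewank,Izmailov}. No such
condition is used here.

Over the complex numbers, limits of zeros of perturbed equations are
described by the normal cone~\cite{Lazarsfeld}, of which $N(S)$ is a real
counterpart. Counting fibers of a sphere-valued map between its
singularities is the method of Almgren, Browder and Lieb~\cite{ABL}. Our
extremal example is a thin dipole in the spirit of~\cite{BCL}. Nearest
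points are a standard means of locating real solution sets;
see~\cite{Hauenstein}. What we add is the criterion, its realization by the
family~\eqref{eq:family}, and the two matching coverage bounds.

Sections~\ref{sec:directions} and~\ref{sec:channels} prove the criterion.
Section~\ref{sec:pairs} treats the corrected family, and
Section~\ref{sec:coverage} the measure of successful starts.

\section{Zero arcs and limit directions}\label{sec:directions}
We first say what reaching a zero means when $f$ may be singular there.

Throughout, $n\ge2$, the map $f:S^n\to\R^n$ is continuous and odd,
$Z=f^{-1}(0)$, and $u=f/|f|$ on $S^n\setminus Z$. For a model $A$ with zero
$p$, the \emph{selected component} is the component of $(p,0)$ in
$F_A^{-1}(0)\cap\{0\le t<1\}$. We say that $A$ \emph{reaches} $S\subset Z$
if $f(p)\ne0$ and, for one of the two choices of $p$, the selected
component is a half-open arc with the following properties: $F_A$ is $C^1$
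near it, $DF_A$ has rank $n$ on it, and it converges to a point $(q,1)$ with
$q\in S$. If $D_xF_A$ is invertible on the arc, $A$ reaches $S$ \emph{along
a graph}. An invertible linear change of the target space, applied to both
$f$ and $A$, does not affect these notions.

We call a set or map \emph{tame} if it is globally subanalytic. For a
continuous map on $S^n$ this just means that its graph is subanalytic.
We use the following standard facts~\cite{Dries,DriesMiller}.
\begin{itemize}
\item Sets defined by first-order formulas from tame sets are tame, and a
tame family of nonempty sets has a tame choice function. A point in the
closure of a tame set is the limit of a continuous tame curve in that set.
\item Finitely many tame sets and functions admit a compatible cylindrical
decomposition into cells on which the functions are $C^2$. In a tame family,
the number of components is bounded, and lying in the same component is a
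tame relation.
\item Dimension does not increase under tame maps and is additive over
fibers of constant dimension. Also $\dim(\overline X\setminus X)<\dim X$
for nonempty tame $X$.
\item A tame function of $s>0$ has a limit in $[-\infty,\infty]$ as
$s\to0$. If it is positive, it exceeds some power of $s$ for all small $s$.
\end{itemize}
A statement holds for \emph{generic} $y$ if it holds outside a tame set of
smaller dimension.

For $S\subset Z$ define
\[
 N(S)=\{(q,v)\in S\times S^{n-1}:\ x_j\to q,\ u(x_j)\to v
        \text{ for some }x_j\notin Z\},
\]
and let $L(S)\subset S^{n-1}$ be its projection, the set of \emph{limit
directions}. If $f$ and $S$ are tame, then $N(S)$ lies in the frontier of
the graph of $u$, so $\dim N(S)\le n-1$.

\begin{thm}[Reachability criterion]\label{thm:criterion}
Let $f$ and $S\subset Z$ be tame. The following are equivalent:
\begin{enumerate}
\item[(i)] a nonempty open set of linear models reaches $S$;
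\item[(ii)] the models reaching $S$ do not form a Lebesgue null set;
\item[(iii)] $\dim N(S)=n-1$.
\end{enumerate}
For $S=\{q\}$, condition \textup{(iii)} means that $L(q)$ has nonempty
interior in $S^{n-1}$.
\end{thm}

The proof is completed in Section~\ref{sec:channels}. Necessity rests on
the following observation.

\begin{lemma}\label{lem:necessary}
If $A$ reaches $q$, then $Aq\ne0$ and $-Aq/|Aq|\in L(q)$.
\end{lemma}
\begin{proof}
Since $f(\pm p)\ne0$, we have $q\ne\pm p$ and hence $Aq\ne0$. Near the end
of the arc, \eqref{eq:homotopy} gives $u(x)=-Ax/|Ax|$.
\end{proof}

The next lemma supplies the estimates that replace a bound on $Df_q^{-1}$.

\begin{lemma}[Generic boxes]\label{lem:box}
Let $U\subset\R^{n-1}$ be open and tame. Take a finite tame partition of
$U\times(0,1)$ and finitely many bounded tame functions $\psi(y,s)$ on it.
For generic $y_0\in U$ there are a closed ball $\Delta$ about $y_0$ and
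$b>0$ such that $\Delta\times(0,b]$ lies in the interior of one piece, and
on this box each $\psi$ has the following properties. It is $C^2$ and
extends continuously to $\Delta\times[0,b]$, the derivative
$\partial_y\psi$ is bounded, and $s\,\partial_s\psi\to0$ uniformly as
$s\to0$.
\end{lemma}
\begin{proof}
In a cylindrical decomposition, the lowest cell over an open cell of $U$
has the form $0<s<\xi(y)$, with $\xi$ positive and continuous. This gives a
box inside one piece on which the functions are $C^2$.

Next, if a tame function $\theta(y,s)$ tends to zero for each $y$, it does
so uniformly near a generic point. To see this, apply the first paragraph
to the positive tame function
\[
 \sigma(y,\delta)=\sup\{b\le1:\ |\theta(y,s)|<\delta\text{ for }0<s<b\}.
\]
It is continuous on some $\Delta\times(0,\delta_0]$, so its minimum over
$\Delta$ is positive for each $\delta\le\delta_0$.

The limit $\psi_0(y)=\lim_{s\to0}\psi(y,s)$ is tame, hence $C^1$ near a
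generic point. Taking $\theta=\psi-\psi_0$ gives the continuous extension.
Now partition according as $\partial_{y_i}(\psi-\psi_0)$ is greater than
$1$, less than $-1$, or neither. The first two cases cannot hold on a box,
because $\psi-\psi_0\to0$. Thus $\partial_y\psi$ is bounded. Finally,
$s\,\partial_s\psi$ has a limit for each $y$. This limit is zero, since
$\psi$ is bounded and $\int_0ds/s$ diverges. The second paragraph makes the
convergence uniform.
\end{proof}

\section{Continuation along channels}\label{sec:channels}
We construct a bundle of curves running into $S$, and then a linear model
whose selected component stays close to one of them.

Fix $0\le k\le n-1$ and linear coordinates in the target, and write
$f=(f',f'',f_n)\in\R^k\times\R^{n-1-k}\times\R$. Primes always denote
blocks. Given $m\in\R^{n+1}$ and a linear map $M:\R^{n+1}\to\R^{n-1-k}$, put
\[
 Y(x)=\Bigl(\frac{f'(x)}{f_n(x)},\ \frac{Mx}{\ip mx}\Bigr),\qquad
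 \chi(x)=\frac{f''(x)}{f_n(x)\ip mx}.
\]
When $k=n-1$, the objects $f'',m,M,\chi$ and all conditions on them are
omitted, and the fibers of $Y$ are Newton trajectories. Smaller $k$ is
needed only for nonisolated zeros.

Let $\Delta\subset\R^{n-1}$ be a closed ball. A \emph{channel} is a
continuous map $\varphi:\Delta\times[0,b]\to S^n$, with $\ip m\varphi>0$,
such that:
\begin{enumerate}
\item[(C1)] its \emph{end} $\varphi(\Delta\times\{0\})$ lies in $Z$;
\item[(C2)] for $s>0$, $\varphi$ is a local $C^1$ diffeomorphism, $f$ is
$C^1$ near its image, $f_n\circ\varphi>0$, and $Y(\varphi(y,s))=y$;
\item[(C3)] $\chi\circ\varphi$ extends continuously to $s=0$, and
$\partial_y\varphi$ and $\partial_y(\chi\circ\varphi)$ are bounded.
\end{enumerate}
A channel is \emph{conical} if $k=n-1$, $f(\varphi(y,s))=s(y,1)$, and
$s\,\partial_s\varphi\to0$ uniformly. Any interior point
$y_0=(y_0',y_0'')$ of $\Delta$ can be moved to the origin by replacing $f'$
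with $f'-f_ny_0'$ and $M$ with $M-y_0''m^T$.

\begin{lemma}[Existence of channels]\label{lem:exist}
Let $f$ and $S\subset Z$ be tame.
\begin{enumerate}
\item[(a)] For generic $y_0\in\R^{n-1}$ there are a ball $\Delta$ about
$y_0$ and $b>0$ such that the preimage under $f$ of
$\{s(y,1):y\in\Delta,\ 0<s\le b\}$ is a finite disjoint union of sets
$\varphi_j(\Delta\times(0,b])$, with each $\varphi_j$ a conical channel.
\item[(b)] If $\dim N(S)=n-1$, some channel has its end in $S$. If $L(S)$
has nonempty interior, this channel can be taken conical.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose a tame map $\varphi$ satisfies
\begin{equation}\label{eq:section}
 (Y,f_n)(\varphi(y,s))=(y,s)
\end{equation}
on its domain. It is injective. Hence the set of $(y,s)$ for which $f$ is
not $C^1$ near $\varphi(y,s)$ has dimension less than $n$ and contains no
box. Include this set in the partition of Lemma~\ref{lem:box}. On a
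resulting box inside the domain, differentiation of~\eqref{eq:section}
shows that $\varphi$ is a local diffeomorphism. This gives (C2) in both
constructions below.

(a) The values with infinite fiber under $f$ form a set of dimension less
than $n$, and the finite fibers have bounded size. List the points of
$f^{-1}(s(y,1))$ lexicographically as $\varphi_j(y,s)$. Apply
Lemma~\ref{lem:box} to these functions, extended by zero where undefined,
and to the partition by fiber size.

(b) Take an $(n-1)$-dimensional $C^1$ cell of $N(S)$. Choose the target
coordinates and $m$ so that $v_n>0$ and $\ip mq>0$ at one of its points
$(q,v)$. Near this point, the functions $v_i/v_n$ and $q_j/\ip mq$ embed
$S^n\times S^{n-1}$. Some $n-1$ of them are therefore local coordinates on
the cell. After reordering, this determines $k$ and $M$, and a continuous
tame map $z(y)=(q(y),v(y))\in N(S)$ on an open set, with
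\[
 \bigl(v'(y)/v_n(y),\ Mq(y)/\ip m{q(y)}\bigr)=y .
\]
If $L(S)$ has interior, tame choice over an open subset of $L(S)$ gives
such a map with $k=n-1$.

Let $\Gamma_y$ be the set of $(x,u(x))$ with $f_n(x)>0$, $\ip mx>0$ and
$Y(x)=y$, and put $\delta(y)=\min\{1,\dist(z(y),\Gamma_y)\}$. There are
points $(x_j,u(x_j))\to z(y)$. Then $y_j=Y(x_j)\to y$, and continuity of
$z$ gives $\delta(y_j)\to0$. So the tame function $\delta$ vanishes
wherever it is continuous, and we may assume $\delta\equiv0$.

Curve selection now gives a curve in $\Gamma_y$ tending to $z(y)$. Along
it, $f_n$ takes all small positive values. Thus the distance $e(y,s)$ from
$z(y)$ to $\Gamma_y\cap\{f_n=s\}$ tends to zero with $s$. By tame choice,
select a point $(\varphi,u\circ\varphi)(y,s)$ of this set within $e(y,s)+s$
of $z(y)$. Then~\eqref{eq:section} holds. Apply Lemma~\ref{lem:box} to
$\varphi$ and $u\circ\varphi$. The end consists of the points $q(y)\in S$.
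Condition (C3) holds because $\chi=u''/(u_n\ip mx)$, and the denominator
stays away from zero on the closed box.
\end{proof}

\begin{prop}[Following a channel]\label{prop:follow}
Let $\varphi$ be a channel with $\Delta$ centered at $0$, and put
$\gamma(s)=\varphi(0,s)$. Let $p=\gamma(s_*)$ with $0<s_*<b$, and let
$a\in p^\perp$ satisfy
\begin{equation}\label{eq:hemisphere}
 \ip a{\dot\gamma(s_*)}<0,\qquad \ip a{\gamma(s)}>0\quad(0\le s<s_*).
\end{equation}
Write $Df_pP_p=(J',J'',J_n)$ in blocks, and set
\[
 A_\eps x=\bigl(\eps J'x,\ \eps^{-1}Mx,\ \eps J_nx-\ip ax\bigr).
\]
For every sufficiently small $\eps>0$, $A_\eps$ is a linear model with
zeros $\pm p$, and all models in a neighborhood of $A_\eps$ reach the end
of the channel. The map $f$ need not be tame.
\end{prop}
\begin{proof}
Write $y=(y',y'')=Y(x)$ and put
\[
 \rho=f_n(p),\quad h=\ip ax,\quad h_\eps=h-\eps J_nx,\quad
 R=J'x-(J_nx)y'-\rho y' .
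\]
From $f'=f_ny'$ and $y(p)=0$ we get $J'=\rho\,Dy'_p$ on $p^\perp$. Hence
$R(p)=0$ and $DR_p=0$. Also $A_\eps p=0$. A vector of $p^\perp$ killed by
the first two blocks of $A_\eps$ lies in $\ker DY_p=\R\dot\gamma(s_*)$.
For small $\eps$ the last row is nonzero on this line,
by~\eqref{eq:hemisphere}. So $A_\eps$ has rank $n$.

With $\lambda=t/(1-t)$, the homotopy equation is $A_\eps x+\lambda f(x)=0$.
Eliminate $\lambda$ from the first two blocks by means of the last row.
Where $h+\eps\rho>0$, invertible row operations give
\begin{equation}\label{eq:fixed}
 \lambda f_n=h_\eps,\qquad
 y=T_\eps:=\Bigl(-\frac{\eps R}{h+\eps\rho},\ -\eps h_\eps\chi\Bigr).
\end{equation}

\emph{Near the start.} By~\eqref{eq:hemisphere}, $(y,h)$ are $C^1$
coordinates near $p$. Choose $\eta>0$, independent of $\eps$, so that
$\|DR\|\le\rho/8$ on $Q=\{|y|\le\eta,\ |h|\le\eta\}$. For $h\ge0$ we have
$\eps/(h+\eps\rho)\le1/\rho$. The second block of $T_\eps$ vanishes at $p$
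and has derivative $O(\eps)$. Therefore, for small $\eps$ and
$0\le h\le\eta$,
\[
 \|\partial_yT_\eps\|\le\tfrac14,\qquad |T_\eps(0,h)|\le h/4 .
\]
So $T_\eps(\cdot,h)$ has a unique fixed point $y(h)$ in $|y|\le\eta$. It is
continuous in $h$ and satisfies $|y(h)|\le h/3$. At this point
$J_nx=O(h)$ uniformly in $\eps$, so $h_\eps\ge h/2$ for small $\eps$.
We obtain a path of zeros that starts at $(p,0)$ and has $0<t<1$ for $h>0$.

\emph{Away from the start.} Fix $s_1\in(0,s_*)$ with $\gamma(s_1)$ in the
interior of $Q$. Shrink $\Delta$ so that $h\circ\varphi\ge h_1>0$ on
$\Delta\times[0,s_1]$, and regard $T_\eps$ as a function of $(y,s)$ there.
By (C3) it is continuous up to $s=0$, and both $T_\eps$ and
$\partial_yT_\eps$ are $O(\eps)$. Hence it has a unique fixed point
$y(s)\in\Delta$, which is $O(\eps)$ and continuous on $[0,s_1]$. Moreover,
$h_\eps\ge h_1/2$. For small $\eps$ the point $\varphi(y(s_1),s_1)$ lies in
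$Q$, so by uniqueness it lies on the first path. As $s\to0$ we have
$f_n\to0$, and therefore $t\to1$. Joining the two paths gives a path of
zeros from $(p,0)$ with limit $(\varphi(y(0),0),1)$.

\emph{The selected component.} Along this path $I-\partial_yT_\eps$ is
invertible, so $DF_{A_\eps}$ has rank $n$. The zeros with $t<1$ near which
the homotopy is $C^1$ of full rank form a one-manifold. It is open in the
zero set and has $(p,0)$ as a boundary point. Its component through $(p,0)$
contains our path, on which $t\to1$. That component is thus a half-open
arc, and the path covers it. Since the path is closed in $\{t<1\}$, this
arc is the selected component.

\emph{Nearby models.} Fix $\eps$ and replace $A_\eps$ by $A_\eps+E$. On
$\Delta\times[0,s_1]$ the same elimination changes $h_\eps$, $T_\eps$ and
$\partial_yT_\eps$ by $O(\|E\|)$, because the denominators stay away from
zero. So the second path persists, together with its limit. The compact
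regular arc from $(p,0)$ to the slice $s=s_1$ meets both $t=0$ and that
slice transversally. It persists by the implicit function theorem, and its
endpoint lies on the new second path by uniqueness. The preceding paragraph
applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (i) implies (ii). By Lemma~\ref{lem:necessary}, a model reaching
$S$ satisfies $Aq=-\mu v$ for some $(q,v)\in N(S)$ and $\mu>0$. Such
matrices form a tame set of dimension at most $\dim N(S)+1+n^2$, in a space
of dimension $n^2+n$. Thus (ii) implies (iii).

Assume (iii). Take the tame channel of Lemma~\ref{lem:exist}(b) and center
it at $0$. The unit tangent $\dot\gamma/|\dot\gamma|$ has a limit as
$s\to0$. For small $s_*$, the vector $a=-\dot\gamma(s_*)$ therefore
satisfies $\ip a{\dot\gamma}<0$ on $(0,s_*]$. Since
$\ip a{\gamma(s_*)}=0$, this gives~\eqref{eq:hemisphere}.
Proposition~\ref{prop:follow} now yields (i).
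\end{proof}

\section{Finding singular solutions}\label{sec:pairs}
The model in the last proof was built from a channel, which is not known in
advance. For conical channels it can be written in terms of the start alone.

\subsection{Antipodal pairs as parameters}
Let $\mathcal P$ be the open set of $p\in S^n\setminus Z$ such that $f$ is
$C^1$ near $p$ and $Df_p:p^\perp\to\R^n$ is invertible. For
$p\in\mathcal P$ and $\eps>0$ put
\[
 g_p^\eps(x)=\ip{\nu_p}{x}f(p)+\eps Df_p(P_px)
           =Df_p(\eps I+\nu_p\nu_p^T)P_px .
\]
The middle factor is positive definite, so this is a linear model with
zeros $\pm p$. Oddness gives $Df_{-p}=Df_p$ and $\nu_{-p}=-\nu_p$, so the
model depends only on the pair. The family $g_p$ of~\eqref{eq:family} is
the case $\eps=e^{-1/|f(p)|}$.

\begin{thm}[The corrected family]\label{thm:pairs}\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is $C^1$ near a zero $q$ and $Df_q$ is invertible, then
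$g_p$ reaches $q$ along a graph for all $p\ne q$ near $q$.
\item[(b)] Let $f$ and $S\subset Z$ be tame, and let $L(S)$ have nonempty
interior. Then $g_p$ reaches $S$ along a graph for all $p$ in a nonempty
open subset of $\mathcal P$.
\item[(c)] For tame $f$, part \textup{(b)} applies to every single zero
reached by a non-null set of linear models. It also applies to every
connected component of $Z$ of nonzero index, and so to every isolated zero
of nonzero local degree.
\end{enumerate}
\end{thm}
Here the index of a component is the Brouwer degree of $f$ on a small
neighborhood of it in $S^n$.

\begin{proof}
(a) Use $z=P_px$ as a coordinate near $p$, and put $G_p(z)=Df_p^{-1}f(x)$.
For the model $Df_pWP_p$, with any positive definite $W$, the homotopy
multiplied by $Df_p^{-1}$ is
\begin{equation}\label{eq:monotone}
 H_t(z)=(1-t)Wz+tG_p(z).
\end{equation}
Wherever $\|DG_p-I\|\le1/2$, the symmetric part of $DH_t$ is positive
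definite. There is $r>0$ such that, for all $p$ near $q$, this bound holds
on $|z|\le r$, the point $q$ lies inside this ball, and $|G_p(0)|<r/2$.
Then $H_t$ is injective on the ball and $\ip{H_t(z)}z>0$ on its boundary.
So $H_t$ has exactly one zero there, which is interior and regular. These
zeros form a graph from $p$ to $q$. For $W=I$ this is Musin's theorem.

(b) Take the tame conical channel of Lemma~\ref{lem:exist}(b). Apply
Lemma~\ref{lem:box} to $\partial_s\varphi/|\partial_s\varphi|$, and shrink
the box so that any two of these unit vectors have positive inner product.
Fix $p=\varphi(y_0,s_*)$ with $(y_0,s_*)$ interior, and move $y_0$ to $0$.
Then $f(p)=s_*e_n$ and $\nu_p=s_*\dot\gamma(s_*)$. Hence $g_p^\eps$ is the
model $A_\eps$ of Proposition~\ref{prop:follow}, with $k=n-1$ and
$a=-s_*\nu_p$. We have $\ip a{\dot\gamma}<0$ on $(0,s_*]$,
so~\eqref{eq:hemisphere} holds. Thus $g_p^\eps$ reaches $S$ for all small
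$\eps$.

We check that the arc is a graph, in the notation of that proof. Choose $Q$
so small that $\|DG_p-I\|\le1/2$ on it. By~\eqref{eq:monotone}, the spatial
derivative is then invertible on the first path. On the second path
$\lambda=h_\eps/s$, so
\[
 s^2\frac{d\lambda}{ds}
 =s\,\partial_sh_\eps+\partial_yh_\eps\cdot s\dot y-h_\eps .
\]
The function $s\,\partial_s\varphi$ is continuous on the closed box. Hence
$s\dot y=(I-\partial_yT_\eps)^{-1}s\,\partial_sT_\eps=O(\eps)$. As
$\eps\to0$, the right side therefore converges uniformly on $(0,s_1]$ to
\[
 s\ip a{\dot\gamma(s)}-\ip a{\gamma(s)}\le-h_1 .
\]
For small $\eps$, the height $t$ thus has nonzero derivative along the
second path. Since the full derivative has rank $n$, the spatial derivative
is invertible there too.

It remains to show that $e^{-1/|f(p)|}$ is small enough. For
$p=\varphi(y,s)$, let $\eps_0(y,s)$ be the supremum of the numbers
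$\tau\le1$ such that $g_p^\eps$ reaches $S$ along a graph for all
$0<\eps<\tau$. We have shown that $\eps_0>0$ inside the box. The selected
components form a tame family, and the conditions imposed on them are
first-order, so $\eps_0$ is tame. By Lemma~\ref{lem:box}, it is continuous
on a smaller box $\Delta_1\times(0,b_1]$. Its minimum over $\Delta_1$ is a
positive tame function of $s$, and so exceeds some power $s^K$ for small
$s$. In the original target norm, $|f(\varphi(y,s))|\le Cs$. Consequently
\[
 e^{-1/|f(p)|}\le e^{-1/(Cs)}<s^K<\eps_0(y,s)
\]
for all $y\in\Delta_1$ and all small $s$. By (C2), the corresponding points
$p$ contain an open set.

(c) The first assertion follows from Theorem~\ref{thm:criterion}. Now let
$S$ be a component of nonzero index. Choose a closed neighborhood meeting
$Z$ only in $S$. For every $v\in S^{n-1}$ and every small $s>0$, the
equation $f(x)=sv$ has a solution in this neighborhood. These solutions
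accumulate only in $S$ as $s\to0$. Thus $L(S)=S^{n-1}$.
\end{proof}

\begin{example}[Zeros of index zero]\label{ex:zero}
On $S^2$, the odd maps $(x_3x_1^2,\ x_2)$ and $(x_3(x_1^2+x_2^2),\ x_1^3)$
both have a zero of finite multiplicity and index zero at $q=e_3$. For the
first, $L(q)$ is a half-circle, so the family~\eqref{eq:family} reaches $q$
from an open set of pairs. For the second, $L(q)=\{(1,0)\}$, so only a null
set of linear models reaches $q$.
\end{example}

\begin{example}[The correction is needed]\label{ex:uncorrected}
On the upper hemisphere of $S^2$ use $(\xi,\zeta)=(x_1,x_2)/x_3$. Put
$\varrho^2=\xi^2+\zeta^2$, $\kappa=1/20$, and
\[
 f_1=\kappa\min\{\varrho^3,\,64\varrho^{-3}\},\qquad
 f_2=\max\{0,\ \kappa\xi^3(1-\xi)-|\zeta-\xi^2|\}.
\]
Extend by zero on the equator and then by oddness. The map is continuous
and semialgebraic, and $q=e_3$ is an isolated zero. Near $q$ we have
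$0\le f_2\le f_1$. Along $\zeta=\xi^2+\theta\kappa\xi^3$, with
$0\le\theta\le1$, the ratio $f_2/f_1$ tends to $1-\theta$. So $L(q)$ is the
arc of slopes between $0$ and $1$ in the first quadrant, and
Theorem~\ref{thm:pairs}(b) applies.

However, no model $Df_pP_p$ reaches $q$. An invertible derivative requires,
up to the sign of $p$, that $p$ lie in the upper hemisphere with
$f_2(p)>0$ and $\zeta\ne\xi^2$. There $0<\xi<1$ and $|\zeta|\le\xi$.
The vector $-Df_p(P_pq)$ is a positive multiple of $\Theta f(p)$, where
$\Theta=\xi\partial_\xi+\zeta\partial_\zeta$. We have
\[
 |\Theta f_1|=3\kappa\varrho^3\le9\kappa\xi^2,\qquad
 |\Theta f_2|\ge|\zeta-2\xi^2|-3\kappa\xi^3\ge(1-4\kappa)\xi^2 .
\]
Thus $|\Theta f_2|>|\Theta f_1|$, and Lemma~\ref{lem:necessary} excludes
the model. We do not decide whether a real-analytic example of this kind
exists.
\end{example}

\subsection{The remaining zeros}
Zeros that fail the criterion can be recovered by changing the target.
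Let $f$ be $C^1$, and let $\Pi:\R^{n+1}\to\R^n$ drop the last coordinate.
The spherical gradient of the even function $|f|^2$ is odd. Hence
\[
 \widehat f=\Pi\,\nabla|f|^2:S^n\to\R^n
\]
is an odd map vanishing on $Z$. Its other zeros are recognized by
evaluating $f$.

\begin{cor}\label{cor:squares}
Let $f$ be tame and $C^1$. Let $q\in Z$ satisfy $q_{n+1}\ne0$ and not be an
interior point of $Z$. For every open ball $U$ about $q$, a nonempty open
set of linear models reaches $Z\cap U$ for the target $\widehat f$. If $q$
is isolated in $Z$, the family~\eqref{eq:family} formed from $\widehat f$
reaches $q$ along a graph from an open set of pairs.
\end{cor}
For any given $q$, the condition $q_{n+1}\ne0$ can be met by choosing which
coordinate to drop.

\begin{proof}
The map $\widehat f$ is continuous and tame. Shrink $U$ so that it misses
$x_{n+1}=0$. For $w\in S^n\setminus Z$ close to $q$ and $\tau>0$, let
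$x_\tau$ minimize $|f(x)|^2-\tau\ip wx$ on $S^n$. Comparison with points of
$Z$ gives $|f(x_\tau)|^2\le2\tau$ and
$\ip w{x_\tau}\ge\max_{z\in Z}\ip wz$. Along a sequence $\tau\to0$,
therefore, $x_\tau$ tends to a point $z\in Z$ nearest to $w$. This point
lies in $U$.

At the minimum, $\widehat f(x_\tau)=\tau\,\Pi P_{x_\tau}w$. Moreover,
$P_zw\ne0$ and $\Pi$ is injective on $z^\perp$. Thus
$(z,\Pi P_zw/|\Pi P_zw|)$ belongs to the set $N(Z\cap U)$ formed from
$\widehat f$, and this pair determines the great circle through $z$ and
$w$. An $n$-dimensional set of points $w$ is so covered by a tame family of
circles indexed by $N(Z\cap U)$. Hence $\dim N(Z\cap U)=n-1$. Apply
Theorem~\ref{thm:criterion}. If $q$ is isolated, take $Z\cap U=\{q\}$ and
apply Theorem~\ref{thm:pairs}(b).
\end{proof}

\section{Coverage of the parameter space}\label{sec:coverage}
An open set of successful starts may be very small. We now estimate its
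measure.

\subsection{A lower bound}
A \emph{directed start} is a pair $(p,a)$ of orthogonal unit vectors in
$\R^{n+1}$. We give such pairs the rotation-invariant probability measure
and put
\begin{equation}\label{eq:directed}
 g_{p,a}^\eps(x)=-\ip ax\,f(p)+\eps Df_p(P_px).
\end{equation}
The pairs $(p,a)$ and $(-p,-a)$ define the same map. A directed start
\emph{leads to} $S$ if, for all sufficiently small $\eps>0$, this map has
rank $n$ and reaches $S$. The threshold may depend on the start.

\begin{thm}[Coverage]\label{thm:coverage}
Let $f$ be $C^2$, and let $B\subset S^n$ be a closed ball with center $o$
and radius $r<\pi/2$. Assume that $f$ is tame or that its zeros in $B$ are
regular. Suppose that $f\ne0$ and $|f|\ge\omega\|Df\|$, with $\omega>0$, on
\[
 \Omega=\{x:\ r/2\le\dist(x,o)\le r\}.
\]
Let $d$ be the degree of $f$ on $B$. Then the directed starts leading to
$Z\cap B$ contain a set of probability at least
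\begin{equation}\label{eq:coverage}
 \frac{|d|\,r}{4\pi}\Bigl(\frac\omega2\Bigr)^{n-1}.
\end{equation}
\end{thm}
\begin{proof}
By Sard's theorem, almost every $v\in S^{n-1}$ is a regular value of $u$
and of $u|_{\partial B}$. Here $C^2$ suffices, because the dimension drops
by at most one. Also, for almost every $v$, the points of $B$ where $f$ is
a small positive multiple of $v$ lie on finitely many disjoint central
curves of conical channels. For tame $f$ this is Lemma~\ref{lem:exist}(a),
applied in finitely many coordinate systems. For regular zeros, take
$\varphi(y,s)=f^{-1}(s(y,1))$ with the local inverses of $f$. Fix a Borel
set $V$ of full measure with both properties.

Let $\mathcal G$ consist of the directed starts $(p,a)$ such that:
\begin{itemize}
\item $p$ is interior to $\Omega$, $v=u(p)\in V$, and the curve $u^{-1}(v)$
crosses $a^\perp$ transversally at $p$;
\item the part of this curve that leaves $p$ into $\ip ax>0$ stays in that
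open hemisphere and in the interior of $B$, and $|f|\to0$ along it.
\end{itemize}
This set is Borel, since for each $j$ it is an open condition that the
curve remains regular and attains $|f|<1/j$ before leaving.

Every start in $\mathcal G$ leads to $Z\cap B$. Indeed, the curve ends as
the central curve of a conical channel $\varphi$, whose end lies in $B$
once $\Delta$ is small. Near the remaining compact part of the curve, $u$
is a $C^2$ submersion. Extend $\partial_s\varphi$ there to a nonvanishing
$C^1$ field tangent to the fibers of $u$. After shrinking $\Delta$, its
flow prolongs $\varphi$ to a channel passing through $p$.
Condition~\eqref{eq:hemisphere} holds, and~\eqref{eq:directed} is the model
$A_\eps$ for a positive multiple of $a$. So Proposition~\ref{prop:follow}
applies.

We estimate the measure of $\mathcal G$. Fix $v\in V$. The one-manifold
$u^{-1}(v)\cap B$ is closed in $B\setminus Z$, and its points on
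$\partial B$ have signed count $\pm d$. Compact components contribute zero.
Hence at least $|d|$ components are half-open arcs that start on
$\partial B$ and along which $|f|\to0$.

Take one such arc, with endpoint $z\in\partial B$, and suppose that
\begin{equation}\label{eq:separate}
 \ip ao>\sin(r/2),\qquad \ip az<0 .
\end{equation}
Then $\ip ax>0$ on the closed ball of radius $r/2$ about $o$. Traversed
from its open end, the arc therefore first meets $a^\perp$ at an interior
point $p$ of $\Omega$. The unit vectors orthogonal to both a point of the
arc and its tangent there form a $C^1$ image of an $(n-1)$-manifold. So for
almost every $a$ the crossing is transversal, and then
$(p,a)\in\mathcal G$.

Project a uniform $a\in S^n$ onto the plane spanned by $o$ and $z$. Then
$\ip ao=\ell\sin\theta$ and $\ip az=\ell\sin(\theta-r)$, where $\theta$ is
uniform and independent of $\ell$, and
$\mathbb P(\ell>\tau)=(1-\tau^2)^{(n-1)/2}$. The probability
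of~\eqref{eq:separate} is thus
\[
 \frac1{2\pi}\int_{r/2}^r
 \Bigl(1-\frac{\sin^2(r/2)}{\sin^2\theta}\Bigr)^{(n-1)/2}d\theta
 \ \ge\ \frac{2^{1-n}r}{8\pi}.
\]
For the inequality, restrict to $\theta\ge3r/4$ and use
\[
 \frac{\sin(r/2)}{\sin(3r/4)}=\frac{2\cos(r/4)}{4\cos^2(r/4)-1}
 <\frac{\sqrt3}2\qquad(0<r<\pi/2).
\]
Put $\mathcal G_a=\{p:(p,a)\in\mathcal G\}$. Different arcs give different
points $p$. Averaging over independent uniform $a$ and $v$, we obtain
\[
 \mathbb E\,\#\bigl(\mathcal G_a\cap u^{-1}(v)\bigr)
 \ge\frac{2^{1-n}|d|\,r}{8\pi}.
\]
On $\Omega$ we have $\|Du\|\le\|Df\|/|f|\le1/\omega$. The equator
$S^n\cap a^\perp$ and the target of $u$ are both unit $(n-1)$-spheres. By
the area formula, the left side is therefore at most
$\omega^{1-n}\,\mathbb P(\mathcal G)$. Finally, $-\mathcal G$ is disjoint
from $\mathcal G$ and defines the same models. Adding the two probabilities
gives~\eqref{eq:coverage}.
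\end{proof}

\begin{cor}[Finite search]
Suppose that $B_1,\ldots,B_K$ satisfy the hypotheses of
Theorem~\ref{thm:coverage}, each with~\eqref{eq:coverage} at least
$\beta>0$, and let $0<\delta<1$. With probability at least $1-\delta$, a
sample of $\lceil\beta^{-1}\log(K/\delta)\rceil$ independent directed
starts contains, for every $j$, a start leading to $Z\cap B_j$.
\end{cor}
\begin{proof}
A sample of size $\ell$ misses a given ball with probability at most
$e^{-\beta\ell}$. Sum over the balls.
\end{proof}

\begin{remark}
The search does not need the positions of the balls. We have not estimated
the threshold for $\eps$. For the starts counted in the proof, however, the
arcs converge as $\eps\to0$ to the Newton trajectory through $p$. That
trajectory itself ends in $Z\cap B$ and can be followed without choosing
$\eps$.
\end{remark}

\subsection{Sharpness for arbitrary linear models}
The upper bound comes from an obstruction shared by all linear models.

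\begin{lemma}[Opposite values]\label{lem:opposite}
Let $(x_1,t_1)$ and $(x_2,t_2)$ be zeros of $F_A$ with $0<t_i<1$. Suppose
that $x_1,x_2\notin Z$ lie in a common open hemisphere and that
$u(x_1)=-u(x_2)$. Then the shortest arc from $x_1$ to $x_2$ contains a zero
of $A$.
\end{lemma}
\begin{proof}
We have $Ax_i=-\mu_iu(x_i)$ with $\mu_i>0$. Hence
$A(\mu_2x_1+\mu_1x_2)=0$.
\end{proof}

\begin{thm}[Optimality]\label{thm:sharp}
For $n\ge2$ there are $c_n,C_n>0$ with the following property. For all
$0<\delta\le r\le1/100$, there are a smooth odd map $f$ with only regular
zeros, and a zero $q$, such that:
\begin{enumerate}
\item[(a)] $q$ is the only zero in the ball of radius $r$ about $q$, and
this ball satisfies the hypotheses of Theorem~\ref{thm:coverage} with
$|d|=1$ and $\omega=c_n\delta$;
\item[(b)] the zeros of all linear models reaching $q$ lie in one subset of
$S^n$ of normalized measure at most $C_nr\delta^{n-1}$.
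\end{enumerate}
\end{thm}
\begin{proof}
Write $\xi=(w,z)\in\R^{n-1}\times\R$. Fix a smooth map $\Psi:\R^n\to\R^n$
as follows. For $|\xi|\le1/3$ it equals $(w,\ 1/16-|\xi|^2)$. Between radii
$1/3$ and $2/5$, join it to $-e_n$ by convex combinations, so that the last
component stays negative. Keep $\Psi=-e_n$ up to radius $3/5$. Then turn it
through unit vectors in the $(e_1,e_n)$-plane, so that $\Psi=e_n$ for
$|\xi|\ge4/5$. Its only zeros are $(0,\pm1/4)$, and both are regular.

On the upper hemisphere use the chart $\xi=(x_1,\ldots,x_n)/x_{n+1}$. It
takes great-circle arcs to segments and does not decrease distances. Start
from the odd map $(x_1,\ldots,x_{n-1},x_{n+1})$, whose zeros are regular
and lie on the equator. By a convex combination with a cutoff supported in
the open upper hemisphere, make it equal to $e_n$ on $|\xi|\le1$. This
creates no zeros, since the last component stays positive. On $|\xi|\le1$
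now put
\[
 f(w,z)=\Psi\bigl(w/\delta,\ z/(8r)\bigr),
\]
and define the lower hemisphere by oddness. The last change takes place
inside the ellipsoid
\[
 \mathcal E=\{|w|^2/\delta^2+z^2/(8r)^2\le1\},
\]
so $f$ is smooth. The new zeros in the chart are $(0,\pm2r)$. Let $q$ be
one of them.

The two zeros are more than $3r$ apart on the sphere. So each point of the
annulus $\Omega$ about $q$ is at distance at least $r/2$ from both. After
rescaling, its distance from the zeros of $\Psi$ is at least $1/16$. Thus
$|f|$ is bounded below on $\Omega$ by a positive constant depending only on
$n$, while $\|Df\|=O(1/\delta)$. This proves (a).

Suppose $A$ reaches $q$ and has no zero in $\mathcal E$. Its arc then meets
$\partial\mathcal E$, where $f=e_n$, and $\partial(\frac12\mathcal E)$,
where $f=-e_n$, both at heights in $(0,1)$. Since $\mathcal E$ is convex,
Lemma~\ref{lem:opposite} gives a zero of $A$ in $\mathcal E$, a
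contradiction. So the zeros of $A$ lie in $\mathcal E$ and its antipodal
copy, which have measure $O(r\delta^{n-1})$.
\end{proof}

The same obstruction shows that smoothness cannot replace tameness in
Theorem~\ref{thm:criterion}.

\begin{example}
In the chart above on $S^2$, take a smooth odd map that agrees near $q=e_3$
with
\[
 e^{-1/|\xi|}\bigl(\cos(1/|\xi|),\ \sin(1/|\xi|)\bigr).
\]
Then $L(q)=S^1$. Any arc converging to $q$ passes through pairs of points,
arbitrarily close to $q$, at which $u$ takes opposite values. By
Lemma~\ref{lem:opposite}, a model reaching $q$ would vanish at $q$,
contrary to Lemma~\ref{lem:necessary}. So no linear model reaches $q$.
\end{example}

\begin{thebibliography}{99}
\bibitem{ABL} F. Almgren, W. Browder and E. H. Lieb, Co-area, liquid
crystals, and minimal surfaces, in \emph{Partial Differential Equations
(Tianjin, 1986)}, Lecture Notes in Math. 1306, Springer, 1988, 1--22.
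\bibitem{Attias} I. Attias, Y. Dagan, C. Daskalakis, R. Yao and
M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point
computation, and efficiency of the homotopy method, arXiv:2501.10884,
version of November 2026.
\bibitem{Branin} F. H. Branin, Widely convergent method for finding
multiple solutions of simultaneous nonlinear equations, \emph{IBM J. Res.
Develop.} 16 (1972), 504--522.
\bibitem{BCL} H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with
defects, \emph{Comm. Math. Phys.} 107 (1986), 649--705.
\bibitem{Buettner} J. Buettner, J. D. Hauenstein, C. Hills, H. Hong,
F. Ponce Carrion and E. L. Schmidt, Geometry of Newton homotopies:
bivariate case, arXiv:2609.30189.
\bibitem{Chow} S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes
of maps: homotopy methods that are constructive with probability one,
\emph{Math. Comp.} 32 (1978), 887--899.
\bibitem{Dries} L. van den Dries, \emph{Tame Topology and O-minimal
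Structures}, Cambridge University Press, 1998.
\bibitem{DriesMiller} L. van den Dries and C. Miller, Geometric categories
and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{GarciaGould} C. B. Garcia and F. J. Gould, Relations between
several path following algorithms and local and global Newton methods,
\emph{SIAM Rev.} 22 (1980), 263--274.
\bibitem{Griewank} A. Griewank, Starlike domains of convergence for
Newton's method at singularities, \emph{Numer. Math.} 35 (1980), 95--111.
\bibitem{Hauenstein} J. D. Hauenstein, Numerically computing real points on
algebraic sets, \emph{Acta Appl. Math.} 125 (2013), 105--119.
\bibitem{Izmailov} A. F. Izmailov, A. S. Kurennoy and M. V. Solodov,
Critical solutions of nonlinear equations: local attraction for Newton-type
methods, \emph{Math. Program.} 167 (2018), 355--379.
\bibitem{Lazarsfeld} R. Lazarsfeld, Excess intersection of divisors,
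\emph{Compositio Math.} 43 (1981), 281--296.
\bibitem{Musin} O. R. Musin, Finding solutions with the Borsuk--Ulam
theorem, arXiv:2610.39092.
\bibitem{Smale} S. Smale, A convergent process of price adjustment and
global Newton methods, \emph{J. Math. Econom.} 3 (1976), 107--120.
\end{thebibliography}
\end{document}
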